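\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\SVC}{\textsc{StackVC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Stackelberg Vertex Cover beyond Paths:\\ Two Approximability Trichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stackelberg Vertex Cover beyond Paths}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Stackelberg Vertex Cover} (\SVC), a leader prices some vertices of a graph whose other vertices have fixed weights. A single follower then buys a minimum weight vertex cover, and the leader wants to maximize what he pays her. Eickhoff, Kauther, and Peis solved this problem on paths. We classify its approximability on two families of graph classes.

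First, consider a class that is closed under deleting vertices, contracting edges, and adding true twins. If it misses some split graph, \SVC{} is solvable in polynomial time. The algorithm covers all interval, circular-arc, and AT-free graphs. If the class contains all split graphs but misses some subdivided star, every constant ratio below $2$ is \NP-hard, and a constant ratio is achievable provided that the follower's problem is polynomial on the class. In the remaining case, every constant ratio is \NP-hard.

Second, assuming $\mathsf{P}\neq\mathsf{NP}$, we determine the best constant ratio on $H$-free graphs for every graph $H$. The problem is polynomial if $H$ is an induced subgraph of $sP_2$ or $P_4+sP_1$ for some $s$. The best ratio is exactly $2$ if $H=P_5+sP_1$. For all other $H$, no constant ratio is possible.
\end{abstract}

\section{Introduction}

A Stackelberg pricing game models a seller, the \emph{leader}, who knows both her competitors' prices and the needs of her customer, the \emph{follower}. She commits to prices, and he responds with a cheapest solution of a combinatorial problem. The algorithmic study of these games began with toll setting in road networks~\cite{LMS}. Most variants are hard even when the follower's task is easy, so a basic question is which structure makes optimal pricing tractable.

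In \textsc{Stackelberg Vertex Cover} (\SVC), the follower buys a vertex cover of a graph. Eickhoff, Kauther, and Peis~\cite{EKP} gave a linear-time algorithm for paths. Paths are sparse and bipartite, but we show that polynomial solvability needs neither property. It is enough that a connected set of vertices can be left in only boundedly many independent directions. Within a broad family of graph classes this condition is also necessary, unless $\mathsf{P}=\mathsf{NP}$. A weaker condition of the same kind governs constant-factor approximation.

We call a graph class \emph{closed} if it is closed under deleting a vertex, contracting an edge, and adding a true twin (an adjacent copy of a vertex). Interval, circular-arc, chordal, and string graphs form closed classes. So do the $P_t$-free graphs for each $t\ge3$, where $P_t$ is the path on $t$ vertices and \emph{$H$-free} means having no induced copy of $H$. A \emph{split graph} is a graph whose vertices can be partitioned into a clique and an independent set. The \emph{subdivided star} with $k$ legs arises from $K_{1,k}$ by subdividing every edge once.

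\begin{theorem}\label{thm:closed}
Let $\cG$ be a closed class of graphs.
\begin{enumerate}
\item[(i)] If $\cG$ misses some split graph, then \SVC{} on $\cG$ can be solved in polynomial time.
\item[(ii)] If $\cG$ contains all split graphs but misses some subdivided star, then \SVC{} on $\cG$ is \NP-hard to approximate within $2-\varepsilon$ for every $\varepsilon>0$. It has a polynomial-time constant-factor approximation, provided that minimum weight vertex covers can be computed in polynomial time on $\cG$.
\item[(iii)] If $\cG$ contains all subdivided stars, then \SVC{} on $\cG$ is \NP-hard to approximate within any constant factor.
\end{enumerate}
\end{theorem}

For example, interval graphs fall under (i), $P_5$-free graphs under (ii), and chordal graphs under (iii). The proviso in (ii) is the usual assumption that the follower can solve his own problem~\cite{BHK}. Our second theorem needs no such assumption, and its ratios are tight. We write $+$ for disjoint union and $sH$ for $s$ disjoint copies of $H$.

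\begin{theorem}\label{thm:hfree}
Let $H$ be a fixed graph, and consider \SVC{} on $H$-free graphs.
\begin{enumerate}
\item[(i)] If $H$ is an induced subgraph of $sP_2$ or of $P_4+sP_1$ for some $s\ge0$, then the problem can be solved in polynomial time.
\item[(ii)] If $H=P_5+sP_1$ for some $s\ge0$, then it has a polynomial-time $2$-approximation and is \NP-hard to approximate within $2-\varepsilon$ for every $\varepsilon>0$.
\item[(iii)] Otherwise, it is \NP-hard to approximate within any constant factor.
\end{enumerate}
\end{theorem}

All our lower bounds hold on instances in which the follower's problem is solvable in polynomial time.

\paragraph{Related work.}
Briest, Hoefer, and Krysta~\cite{BHK} introduced \SVC{}. On bipartite graphs, they gave a $2$-approximation, as well as an exact algorithm for the case that all priceable vertices lie on one side. They also showed that a single uniform price gives a logarithmic approximation whenever the follower's problem is tractable. To our knowledge, this was the best guarantee for AT-free and for $P_5$-free graphs. The bipartite case is \textsf{APX}-hard~\cite{JPS}, and the general case is $\Sigma_2^p$-complete~\cite{GHRW}.

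The closest work after~\cite{EKP} is by Scheder and Tantow~\cite{ST}. They give pseudo-polynomial algorithms for trees and for bipartite graphs of bounded treewidth, and strongly polynomial algorithms for trees with a restricted placement of the priceable vertices. They also report that Eickhoff, Kauther, and Peis have proved weak \NP-hardness on trees. The algorithms in~\cite{ST} rely on the integrality of the vertex cover LP in bipartite graphs. B\"ohnlein, Schaudt, and Schauer~\cite{BSS} solve a packing game on interval graphs. That game differs from ours, as its leader earns from the vertices inside the follower's independent set.

We borrow several tools. The linear program for selling a prescribed set is from~\cite{BHK}. That an unsold vertex cuts the instance is used in~\cite{EKP,ST}. Our exact algorithm follows the recursion over components that Broersma et al.~\cite{BKKM} use for independent sets in AT-free graphs. Packing connected sets through an auxiliary graph goes back to Cameron and Hell~\cite{CH}; see also the blob graphs of~\cite{GLPPR}. Our reductions use geometrically decreasing price levels, as do earlier lower bounds for pricing~\cite{BK}, and Poljak's double subdivision~\cite{Poljak}.

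\section{The Model}\label{sec:model}

An instance consists of a graph $G=(V,E)$, a partition $V=F\mathbin{\dot\cup}P$ into \emph{fixed-price} and \emph{priceable} vertices, and weights $\omega\colon F\to\mathbb{Q}_{\ge0}$. We assume that $P$ is independent, since the revenue is unbounded otherwise. The leader chooses prices $\pi\colon P\to\mathbb{R}_{\ge0}$, which serve as the weights of $P$. We describe the follower's cover by its complement, a maximum weight independent set (MWIS) $I$. The revenue is $\pi(P\setminus I)$, and ties are broken in the leader's favor. We may take $I$ to be inclusion-maximal, because only vertices of weight zero can be added to it. The maximum revenue is $\OPT(G)$. An $r$-approximation outputs prices with revenue at least $\OPT(G)/r$.

We identify a vertex set $K$ with the instance it induces, and a vertex with its singleton set. By $N(K)$ we denote the vertices outside $K$ with a neighbor in $K$, and $N[K]=K\cup N(K)$.

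\paragraph{Selling a prescribed set.}
Let $\alpha(K)$ be the maximum weight of an independent subset of $K\cap F$. The best revenue from selling \emph{all} priceable vertices of the instance $K$ is
\begin{equation}\label{eq:lp}
\begin{split}
\rho(K)=\max\{\pi(P\cap K) : {}&\pi\ge0,\ \omega(J\cap F)+\pi(J\cap P)\le\alpha(K)\\
&\text{for all independent } J\subseteq K\}.
\end{split}
\end{equation}
The separation problem of this linear program is an MWIS computation in $K$. Given an MWIS algorithm, we can therefore solve it in polynomial time~\cite{BHK,GLS}. Both $\rho$ and $\OPT$ are additive over connected components.

For $S\subseteq P$, let $G_S=G-N[P\setminus S]$ and $\val(S)=\alpha(G_S)$. The priceable vertices of $G_S$ are exactly $S$. For $K=G_S$, grouping the constraints of~\eqref{eq:lp} by $T=J\cap P$ turns them into
\begin{equation}\label{eq:marg}
\pi(T)\le\val(S)-\val(S\setminus T)\qquad\text{for all }T\subseteq S.
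\end{equation}
To \emph{withhold} a vertex means to give it the price $\omega(F)+1$.

\begin{lemma}\label{lem:select}
Every feasible solution $\pi$ of~\eqref{eq:lp} for $G_S$ earns at least $\pi(S)$ in $G$ when $P\setminus S$ is withheld. Moreover, $\OPT(G)=\max_{S\subseteq P}\rho(G_S)$. If $I$ is the response to optimal prices, then $S=P\setminus I$ attains this maximum.
\end{lemma}
\begin{proof}
A withheld vertex outweighs its whole neighborhood, so it lies in every MWIS. By~\eqref{eq:lp}, the graph $G_S$ has an MWIS that avoids $S$. Together with $P\setminus S$, it forms an MWIS of $G$ with revenue $\pi(S)$.

Conversely, let $\pi$ be optimal with response $I$, and let $S=P\setminus I$. Then $I\cap F$ is an MWIS of $G_S$. Hence the restriction of $\pi$ to $S$ is feasible in~\eqref{eq:lp}. \qed
\end{proof}

\paragraph{Touching and splitting.}
Two vertex sets \emph{touch} if they intersect or are joined by an edge. Otherwise they are \emph{anticomplete}. A set $Z$ \emph{splits} a set $A$ if $N[Z]$ contains some but not all vertices of $A$. A \emph{module} is a set that is not split by any vertex outside it.

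Given a list of nonempty connected vertex sets of $G$, their \emph{touching graph} has one vertex per entry, and two entries are adjacent if they touch. A closed class contains all touching graphs of its members. Indeed, replace each vertex by one true twin for every entry containing it, and then contract the copy of each entry.

\begin{definition}\label{def:param}
Let $\lambda(G)$ be the largest $k$ for which there are a connected set $K$, pairwise non-adjacent vertices $x_1,\dots,x_k\notin N[K]$, and vertices $y_1,\dots,y_k\in N(K)$ such that $y_i$ is adjacent to $x_j$ if and only if $i=j$.

Let $\mu(G)$ be the largest $k$ for which some connected set splits $k$ pairwise anticomplete connected sets.
\end{definition}

\begin{lemma}\label{lem:param}
If $\lambda(G)\ge k$, then every split graph with at most $k$ vertices is a touching graph of $G$. If $\mu(G)\ge k$, then the subdivided star with $k$ legs is a touching graph of $G$.
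\end{lemma}
\begin{proof}
For the first claim, represent the $i$-th vertex of the independent side by $x_i$. Represent a vertex of the clique side by $K$ together with the $y_i$ that correspond to its neighbors on the independent side.

For the second, let $Z$ split $A_1,\dots,A_k$. As $A_i$ is connected, it contains an edge $u_ix_i$ with $u_i\in N[Z]$ and $x_i\notin N[Z]$. Take $Z$ and the singletons $u_i$ and $x_i$. \qed
\end{proof}

\begin{example}\label{ex}
Take two disjoint edges $u_1p_1$ and $u_2p_2$, where $p_1,p_2$ are priceable and $\omega(u_1)=\omega(u_2)=1$. Each edge by itself yields revenue $1$. Add a vertex $c$ of weight $2$ that is adjacent to $u_1$, $u_2$, and $p_2$. It splits the first edge but not the second. Now $\val(\{p_1\})=1$ and $\val(\{p_2\})=\val(\{p_1,p_2\})=2$. By~\eqref{eq:marg}, selling both priceable vertices forces $\pi(p_1)=0$. Withholding $p_2$ removes $c$ and restores the price $1$ of $p_1$. Withholding $p_1$ is optimal and yields revenue $2$.
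\end{example}

\section{Sketch of the Algorithms}\label{sec:sketch}

By Lemma~\ref{lem:select}, the leader only has to decide which vertices to withhold. Each withheld vertex deletes its closed neighborhood, and the remaining components are independent instances. On a path, these components are subpaths. In Section~\ref{sec:exact} we show that only polynomially many components can occur whenever $\lambda(G)$ is bounded. This gives the exact algorithm.

\paragraph{Overview of the approximation.}
If only $\mu(G)$ is bounded, exponentially many components may occur. We then work with smaller pieces.

\begin{definition}\label{def:lot}
A \emph{lot} is a connected set $K$ such that $K\cap P\neq\emptyset$, $N(K)\cap P=\emptyset$, and every vertex outside $K$ that splits $K$ has a priceable neighbor outside $K$. Equivalently, $S=K\cap P$ is nonempty and $K$ is a connected module of $G_S$.

For a family $\cA$ of pairwise anticomplete lots, let $S(\cA)$ be the set of their priceable vertices. The family is \emph{safe} if each of its lots is a module of $G_{S(\cA)}$.
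\end{definition}

In Example~\ref{ex}, both edges $u_ip_i$ are lots, but together they are not safe. For a fixed $k\ge1$ and a graph with $\mu(G)\le k$, we proceed as follows.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute a polynomial list of lots, and $\rho(K)$ for each of them (Section~\ref{sec:structure}).
\item Choose pairwise anticomplete lots from the list with maximum total $\rho$-value. This is an MWIS problem in their touching graph.
\item Partition the chosen lots into few safe families (Section~\ref{sec:interact}).
\item Take the family of largest total $\rho$-value. Price each of its lots by~\eqref{eq:lp}, and withhold all other priceable vertices.
\end{enumerate}

Most of the work goes into showing that a polynomial list suffices for Step~2 to reach the value $\OPT(G)$. Only the restriction to one safe family loses revenue.

\section{Regions and Exact Prices}\label{sec:exact}

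A \emph{region} of $G$ is a component of $G-N[X]$ for some independent set $X\subseteq V$.

\begin{proposition}\label{prop:exact}
For every fixed $k$, \SVC{} can be solved in polynomial time on graphs with $\lambda(G)\le k$.
\end{proposition}
\begin{proof}
Let $K$ be a component of $G-N[X]$ with $X$ independent. Choose a minimal $X'\subseteq X$ with $N(K)\subseteq N(X')$. Then $K$ is a component of $G-N[X']$. By minimality, each $x\in X'$ has a neighbor in $N(K)$ that is adjacent to no other vertex of $X'$. Thus $|X'|\le k$, and there are at most $(|V|+1)^{k+1}$ regions.

If $v\in K$, then $X\cup\{v\}$ is independent, so the components of $K-N[v]$ are regions too. For any nonnegative weights, we can thus compute an MWIS of every region in order of increasing size: try each $v\in K$ and add optimal solutions for the components of $K-N[v]$. Consequently, $\rho(K)$ is computable in polynomial time. Lemma~\ref{lem:select} gives
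\[
\OPT(K)=\max\Bigl\{\rho(K),\ \max_{p\in P\cap K}\ \sum_{K'\text{ component of }K-N[p]}\OPT(K')\Bigr\}.
\]
We evaluate this recurrence on all regions and recover the prices by backtracking. The components of $G$ are regions, so this solves the instance. \qed
\end{proof}

An \emph{asteroidal triple} consists of three pairwise non-adjacent vertices, any two of which are joined by a path that avoids the closed neighborhood of the third. Graphs without one are \emph{AT-free}. They include paths, interval graphs, permutation graphs, and cocomparability graphs.

\begin{corollary}\label{cor:classes}
\SVC{} can be solved in polynomial time on AT-free graphs, on circular-arc graphs, and on $(P_4+sP_1)$-free graphs for every fixed $s$.
\end{corollary}
\begin{proof}
Consider $K$, $x_i$, $y_i$ as in Definition~\ref{def:param}. Any three $x_i$ form an asteroidal triple, so AT-free graphs have $\lambda\le2$. In a circular-arc model, three $x_i$ would be disjoint arcs outside the arc covered by $K$. An arc that meets both $K$ and the middle one also meets another one, so again $\lambda\le2$. Finally, a shortest $x_1$--$x_2$ path in $K\cup\{x_1,y_1,x_2,y_2\}$ has at least four vertices and is anticomplete to all other $x_i$. Hence $(P_4+sP_1)$-free graphs have $\lambda\le s+1$. \qed
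\end{proof}

\section{Structure of Optimal Solutions}\label{sec:structure}

In this section and the next, $k\ge1$ is fixed and $\mu(G)\le k$.

\begin{proposition}\label{prop:list}
A list of $|V|^{O(k^4)}$ lots can be computed in polynomial time such that some pairwise anticomplete lots in the list have total $\rho$-value at least $\OPT(G)$.
\end{proposition}

\subsection{Decomposing an Optimum into Lots}

Fix optimal prices $\pi$ with an inclusion-maximal response $I$, and let $G'=G_{P\setminus I}$. A \emph{seed} is a component of $G[I\cup P]$ with at least one edge. Seeds are bipartite, pairwise anticomplete, and contained in $G'$. Each contains a vertex of $I$ and a vertex of $P\setminus I$. By the maximality of $I$, every vertex of $P\setminus I$ lies in a seed.

We run the following process, which is used only in the analysis. At the start, the \emph{current sets} are the seeds. Suppose that a vertex $c$ of $G'$ lies in no current set, touches at least one, and splits every current set that it touches. Then we replace the current sets touched by $c$ with their union together with $c$. We call the new set their \emph{parent} and $c$ its \emph{merge vertex}. We repeat this as long as possible.

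A \emph{block} is a set that is current at some time, and a \emph{final block} is one that is current at the end. The current sets are always connected and pairwise anticomplete. Therefore any two blocks are nested or anticomplete.

\begin{lemma}\label{lem:blocks}
Let $K$ be a final block and $S=K\cap P$. Then $K$ is a lot and $\rho(K)\ge\pi(S)$. If $u\in I$ lies in a seed inside $K$, then $K$ is the smallest module of $G_S$ that contains $S\cup\{u\}$.
\end{lemma}
\begin{proof}
The set $P\cap I$ is anticomplete to $G'$, and all other priceable vertices lie in final blocks. Hence $N(K)\cap P=\emptyset$. Let $c\notin K$ split $K$. If $c$ is not in $G'$, it has a neighbor in $P\cap I$. Otherwise, since the process has stopped, $c$ is adjacent to all vertices of some other final block. In both cases $c$ has a priceable neighbor outside $K$, so $K$ is a lot.

A vertex of $I\cap N(K)$ would lie in $G'$ and in no final block. It would split every final block it touches, since every block contains a vertex of $I$. As the process has stopped, $I\cap N(K)=\emptyset$. It follows that $I\cap K$ is an MWIS of $K$. This set contains no priceable vertex, so $\pi$ is feasible in~\eqref{eq:lp} for $K$.

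Finally, let $M$ be a module of $G_S$ containing $S\cup\{u\}$. Every further vertex of a seed inside $K$ belongs to $I$, has a neighbor in $S$, and is not adjacent to $u$. So $M$ contains these seeds. Each merge vertex in $K$ splits an earlier block inside $K$. By induction along the process, $K\subseteq M$. \qed
\end{proof}

Thus the final blocks have total $\rho$-value at least $\OPT(G)$. It remains to find polynomially many candidates for the sets $K\cap P$.

\subsection{Describing a Lot by Few Paths}

\begin{lemma}\label{lem:seed}
Every seed $Q$ contains at most $2k$ induced paths whose union dominates $Q$.
\end{lemma}
\begin{proof}
Let $D$ be a minimal connected dominating set of $Q$; we may assume $|D|\ge2$. Take a breadth-first search tree of $G[D]$, and let $L$ be its set of leaves other than the root. For $\ell\in L$, the set $D\setminus\{\ell\}$ is connected and hence not dominating. So some $x_\ell\in Q\setminus D$ has $\ell$ as its only neighbor in $D$.

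For the leaves $\ell$ on one side of the bipartition of $Q$, the edges $\ell x_\ell$ are pairwise anticomplete. The connected set $D\setminus L$ splits all of them. Thus $|L|\le2k$. The root-to-leaf paths are induced and cover $D$. \qed
\end{proof}

The next lemma connects the seeds of a block. Every path it uses is matched by a block that gets split, which will bound the number of paths.

\begin{lemma}\label{lem:tree}
Let $A$ be a block and let $c\notin A$ split $A$. For some $t\ge1$, there are $t$ induced paths in $A\cup\{c\}$, all starting at $c$, whose union touches every seed in $A$ and splits $t$ pairwise disjoint blocks contained in $A$.
\end{lemma}
\begin{proof}
We use induction on $|A|$. If $c$ touches every seed in $A$, take the one-vertex path $c$ and the block $A$. Otherwise, we select blocks $A_1,A_2,\dots$ while growing a connected set $Y$, starting from $Y=\{c\}$.

Call a block contained in $A$ \emph{eligible} if it is not touched by $Y$ and is disjoint from all selected blocks. The block $A$ is never eligible. As long as eligible blocks exist, select one, $A_j$, whose parent $B_j\subseteq A$ was formed as late as possible. Let $c_j$ be the merge vertex of $B_j$.

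By this choice, $B_j$ is not eligible. So $B_j$ is touched by $Y$ or meets an earlier $A_i$. In the latter case it contains $A_i$, because $A_j\cap A_i=\emptyset$. Every earlier $A_i$ is touched by $Y$, as we ensure next. In either case, $Y$ therefore touches $B_j\setminus A_j$, which is a connected set containing $c_j$. Choose an induced $c$--$c_j$ path $Y_j$ in $Y\cup(B_j\setminus A_j)$ and add it to $Y$. Now $Y$ touches $A_j$ through $c_j$.

We claim that, at the end,
\begin{equation}\label{eq:only}
c_i\text{ is the only vertex of }Y\text{ that touches }A_i .
\end{equation}
This holds right after step $i$, since $c_i$ is the only vertex of $B_i\setminus A_i$ that touches $A_i$. Consider a step $j>i$. The block $A_j$ was eligible in step $i$, and it is not touched by $c_i$. Hence $B_j$ was formed strictly before $B_i$, and so it does not properly contain $A_i$. Nor is $B_j$ contained in $A_i$, as it contains $A_j$. Thus $B_j$ is anticomplete to $A_i$, which proves~\eqref{eq:only}.

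When no eligible block is left, every seed in $A$ is touched by $Y$ or lies in some $A_i$. Apply the induction hypothesis to each pair $(A_i,c_i)$ to obtain $t_i\ge1$ paths, and prefix each of them with $Y_i$. By~\eqref{eq:only}, the resulting paths are induced. Their union contains $Y$ and touches every seed in $A$.

The sets $A_i$ are pairwise anticomplete. Together with~\eqref{eq:only}, this shows that the union dominates the same vertices of $A_i$ as the $t_i$ paths obtained for $(A_i,c_i)$. It therefore splits $t=\sum_i t_i$ pairwise disjoint blocks. \qed
\end{proof}

\begin{corollary}\label{cor:paths}
For every final block $K$, the set $K\cap P$ is a union of at most $2k^2+k$ sets of the form $N[Z]\cap P$, where $Z$ is an induced path.
\end{corollary}
\begin{proof}
Since $N[K]\cap P=K\cap P$, it suffices to dominate all seeds in $K$ by that many induced paths inside $K$. If $K$ is a seed, use Lemma~\ref{lem:seed}. Otherwise, let $c$ be its merge vertex and apply Lemma~\ref{lem:tree} to $c$ and each block with parent $K$. These blocks are pairwise anticomplete. So we obtain $t$ paths in total whose union is connected and splits $t$ pairwise anticomplete blocks. Hence $t\le k$. The union touches every seed in $K$, so it dominates all but at most $k$ of them. Apply Lemma~\ref{lem:seed} to those. \qed
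\end{proof}

\subsection{Neighborhoods of Induced Paths}

\begin{lemma}\label{lem:nbh}
A family of $|V|^{O(k^2)}$ sets that contains $N[Z]$ for every induced path $Z$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\partial$ be the set of vertices in $N(Z)$ with a neighbor outside $N[Z]$. Choose a minimal set $Z_0=\{z_1,\dots,z_m\}\subseteq Z$ with $\partial\subseteq N(Z_0)$, numbered along $Z$. For each $i$ there are a vertex $y_i\in\partial$ whose only neighbor in $Z_0$ is $z_i$, and a neighbor $x_i\notin N[Z]$ of $y_i$.

Let $D=\{i<m: i\equiv1\pmod 3\}$ and $W=\{x_i,y_i:i\in D\}$. The path $Z$ splits every component of $G[W]$, so there are at most $k$ components. For $i\in D$, the component containing $y_i$ touches $z_i$ but not $z_{i+1}$. It thus splits the subpath of $Z$ from $z_i$ to $z_{i+1}$. These subpaths are pairwise anticomplete, so each component contains at most $k$ of the $y_i$. Hence $|D|\le k^2$ and $m\le3k^2+1$.

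Let $Z_1=Z\cap N[Z_0]$. Then $|Z_1|\le3m$, and $Z\setminus Z_1$ consists of at most $m+1$ subpaths. Let $C$ be the union of the at most $m+1$ components of $G-N[Z_0]$ that meet $Z$. We claim that
\[
N[Z]=N[Z_1]\cup C .
\]
If $z\in Z\setminus Z_1$, then every vertex of $N[z]$ lies in $N[Z_0]\subseteq N[Z_1]$ or in the component of $z$. This gives ``$\subseteq$''. A component that meets $Z$ and leaves $N[Z]$ would contain a vertex of $\partial\subseteq N(Z_0)$, which is impossible. This gives ``$\supseteq$''.

So $N[Z]$ is determined by $Z_0$, $Z_1$, and one vertex from each of at most $m+1$ components. We enumerate all such choices. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:list}]
Form all unions of at most $2k^2+k$ sets from Lemma~\ref{lem:nbh} and intersect them with $P$. For each nonempty set $S$ obtained and each vertex $u$ of $G_S$, compute the smallest module of $G_S$ containing $S\cup\{u\}$ by repeatedly adding splitting vertices. If it is connected, it is a lot, and we put it on the list. By Corollary~\ref{cor:paths} and Lemma~\ref{lem:blocks}, the list contains all final blocks. Their total $\rho$-value is at least $\pi(P\setminus I)=\OPT(G)$. \qed
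\end{proof}

\section{Interactions between Lots}\label{sec:interact}

We first check that the lots of a safe family can be priced separately. We then partition any family of pairwise anticomplete lots into few safe families.

\begin{lemma}\label{lem:safe}
Let $\cA$ be safe. Pricing each $K\in\cA$ by an optimal solution of~\eqref{eq:lp} and withholding all other priceable vertices earns at least $\sum_{K\in\cA}\rho(K)$.
\end{lemma}
\begin{proof}
Let $J$ be independent in $G_{S(\cA)}$. For each $K\in\cA$ that meets $J$, replace $J\cap K$ by an independent subset of $K\cap F$ of weight $\alpha(K)$. The set stays independent because $K$ is a module, and its weight does not decrease by~\eqref{eq:lp}. In the end it has no priceable vertex. So the combined prices are feasible in~\eqref{eq:lp} for $G_{S(\cA)}$, and Lemma~\ref{lem:select} applies. \qed
\end{proof}

\begin{lemma}\label{lem:color}
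Every family of pairwise anticomplete lots can be partitioned into at most $4k^3$ safe families in polynomial time.
\end{lemma}
\begin{proof}
Process the lots in any order and give each the smallest color in $\{1,2,\dots\}$ whose class stays safe. This is possible because a single lot is safe.

Suppose that a lot $K$ receives a color larger than $b$. We claim that there are a lot $L$ of color $b$ and a fixed-price vertex $c$ outside all lots of the family such that
\begin{enumerate}
\item[(a)] $c$ touches both $K$ and $L$ and splits at least one of them, and
\item[(b)] every priceable neighbor of $c$ lies in $K$ or in a lot of color $b$.
\end{enumerate}
We call $(c,L)$ a \emph{witness} for $(K,b)$. To find it, let $\cA$ be color class $b$ at the time $K$ is processed. Some lot $K'\in\cA\cup\{K\}$ is split by a vertex $c\notin K'$ of $G_{S(\cA\cup\{K\})}$. As $c\in N(K')$, it is a fixed-price vertex outside all lots, and (b) holds. If $K'=K$, then $c$ has a priceable neighbor outside $K$ by the definition of a lot, and we let $L\in\cA$ be the lot containing it. Otherwise let $L=K'$. Since $\cA$ is safe, $c$ is not in $G_{S(\cA)}$, so it has a neighbor in $K$. This proves the claim.

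Let $t=2k^3$ and suppose that a lot $K_0$ receives color $2t+1$. For $i=1,\dots,t$, let $(c_i,L_i)$ be a witness for $(K_0,t+i)$, and let $(d_i,M_i)$ be a witness for $(L_i,i)$. The lots $K_0$, $L_i$, $M_i$ all have different colors.

For $j\neq i$, property (b) shows that $d_i$ has no priceable neighbor in $L_j$ or $M_j$. So if it touches one of these lots, it splits it. It splits at most $k$ lots, and one of them is $L_i$ or $M_i$. Hence $d_i$ touches $L_j\cup M_j$ for at most $k-1$ indices $j\ne i$. The underlying graph of a digraph with out-degrees at most $k-1$ is $(2k-1)$-colorable. We thus find a set $D$ of at least $t/(2k-1)>k^2$ indices such that $d_i$ is anticomplete to $L_j\cup M_j$ for all distinct $i,j\in D$.

Consider the graph induced by the distinct vertices $d_i$, $i\in D$. A component splits $L_i$ or $M_i$ for each of its vertices $d_i$, so it has at most $k$ vertices. There are therefore at least $k+1$ components, and we can pick $k+1$ pairwise non-adjacent $d_i$. The corresponding sets $A_i=L_i\cup\{d_i\}\cup M_i$ are connected and pairwise anticomplete.

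The connected set $K_0\cup\{c_1,\dots,c_t\}$ touches each $L_i$. By (b), it touches no priceable vertex of any $M_i$. So it splits all $k+1$ sets $A_i$, contradicting $\mu(G)\le k$. \qed
\end{proof}

\begin{lemma}\label{lem:two}
If $\mu(G)\le1$, every family $\cA$ of pairwise anticomplete lots can be partitioned into two safe families in polynomial time.
\end{lemma}
\begin{proof}
Call a vertex $c$ of $G_{S(\cA)}$ a \emph{threat} if it splits a lot of $\cA$ that does not contain it. This lot is unique, and we denote it by $h(c)$. Let $T(c)$ be the set of lots of $\cA$ touched by $c$. Then $c$ is adjacent to all vertices of each lot in $T(c)\setminus\{h(c)\}$. Also $|T(c)|\ge2$, since $c$ has a priceable neighbor outside $h(c)$.

Let $\cR\subseteq\cA$ be an inclusion-minimal family that meets $T(c)$ for every threat $c$. Suppose that $T(c)\subseteq\cR$ for some threat $c$, and pick $K\in T(c)\setminus\{h(c)\}$. By minimality, some threat $d$ has $T(d)\cap\cR=\{K\}$. Let $A$ be the connected set formed by $d$ and the lots in $T(d)$. It is anticomplete to $h(c)$, because $h(c)\in\cR\setminus\{K\}$. The vertex $c$ touches $K$ but none of the other lots in $T(d)$. So it splits both $A$ and $h(c)$, a contradiction.

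Hence every $T(c)$ meets both $\cR$ and $\cA\setminus\cR$. Each threat $c$ thus has a priceable neighbor in the family that does not contain $h(c)$. This means that both families are safe. \qed
\end{proof}

Combining Proposition~\ref{prop:list} with Lemmas~\ref{lem:safe}--\ref{lem:two} gives the following guarantee. Note that the induced subgraphs of $G$, on which we solve~\eqref{eq:lp}, are touching graphs of $G$.

\begin{proposition}\label{prop:approx}
Let $k\ge1$ be fixed and $\mu(G)\le k$. Given an MWIS oracle for the touching graphs of $G$, Algorithm~1 runs in polynomial time and earns at least $\OPT(G)/(4k^3)$. For $k=1$, it earns at least $\OPT(G)/2$.
\end{proposition}

\section{Lower Bounds}\label{sec:hard}

We reduce from two gap problems. Let $a(\Gamma)$ be the independence number of a graph $\Gamma$.

\begin{description}
\item[(G1)] For every $r\ge2$ there is a $\delta>0$ such that it is \NP-hard to distinguish $n$-vertex graphs with $a(\Gamma)\ge r\delta n$ from those with $a(\Gamma)\le\delta n$.
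\item[(G2)] For every $\varepsilon>0$, given a hypergraph with vertex weights $\nu$ summing to $1$, it is \NP-hard to distinguish whether some independent set has weight at least $1-\varepsilon$ or all have weight at most $\varepsilon$. Here a set is independent if it contains no hyperedge.
\end{description}

For (G1), the PCP theorem~\cite{ALMSS} and the standard reduction from \textsc{3-Sat} give a gap between $n/3$ and $(1-\gamma)n/3$ for some $\gamma>0$. A constant lexicographic power amplifies this gap, since $a$ and $n$ are both multiplicative. Statement (G2) is due to Dinur et al.~\cite{DGKR} (Lemmas 4.2 and 4.3 in the arXiv version).

The graphs we construct are chordal graphs, line graphs of bipartite graphs, or the subdivisions in Lemma~\ref{lem:girth}. In all of them the follower's problem is polynomial. The revenue of given prices can then be evaluated in polynomial time, where ties are resolved by scaling all prices down slightly. A gap in $\OPT$ therefore rules out approximation algorithms.

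\subsection{Split Graphs with Twins}

\begin{lemma}\label{lem:split}
On graphs that arise from split graphs by adding true twins, \SVC{} is \NP-hard to approximate within any constant factor below $2$.
\end{lemma}
\begin{proof}
Take an instance of (G2). By taking $\lceil1/\varepsilon\rceil$ disjoint copies and rescaling, we may assume that $\nu(e)\le\varepsilon$ for every hyperedge $e$.

Create a clique consisting of a vertex $c_0$ of weight $1$ and a vertex $c_e$ of weight $1+\nu(e)$ for each hyperedge $e$. Attach a priceable leaf $p_0$ to $c_0$. For each vertex $i$ of the hypergraph, add a priceable vertex $p_i$ adjacent to all $c_e$ with $i\in e$, and a fixed-price true twin $u_i$ of $p_i$ with weight $\nu(i)$. Identify $p_i$ with $i$ and put $\nu(p_0)=0$. Then
\[
\val(S)=\begin{cases}\nu(S)+1&\text{if }p_0\in S\text{ or }S\text{ contains a hyperedge},\\ \nu(S)&\text{otherwise.}\end{cases}
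\]

If $U$ is independent with $\nu(U)\ge1-\varepsilon$, then $\val$ is additive on the subsets of $U\cup\{p_0\}$. By~\eqref{eq:marg}, $\OPT\ge2-\varepsilon$.

Now let all independent sets have weight at most $\varepsilon$, and let $S$ and $\pi$ satisfy~\eqref{eq:marg}. If $S$ contains two disjoint hyperedges, then the constraints for singletons $T$ give $\pi(S)\le\nu(S)\le1$. Otherwise, $S$ becomes independent after removing the vertices of at most one hyperedge. Then $\pi(S)\le\val(S)\le1+2\varepsilon$. Hence $\OPT\le1+2\varepsilon$. \qed
\end{proof}

\subsection{Unbounded Gaps}

In the next two proofs, we fix an integer $d\ge2$ and turn a graph $\Gamma$ with $n\ge d2^d$ vertices into an instance of polynomial size with
\begin{equation}\label{eq:gap}
d\cdot a(\Gamma)\le\OPT\le d\cdot a(\Gamma)+2n .
\end{equation}
For $d\ge2/\delta$, the two cases of (G1) give $\OPT\ge rd\delta n$ and $\OPT\le2d\delta n$. Since $r$ is arbitrary, \eqref{eq:gap} rules out every constant ratio.

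\begin{lemma}\label{lem:star}
\SVC{} is \NP-hard to approximate within any constant factor on touching graphs of subdivided stars, even on those that are chordal and $(P_3+P_2)$-free.
\end{lemma}
\begin{proof}
For each vertex $i$ of $\Gamma$, create an edge $u_ip_i$ with $p_i$ priceable and $\omega(u_i)=d$. For $j=1,\dots,d$ and each set $B$ that is the vertex set of a matching of $\Gamma$ with $2^{j-1}$ edges, create a vertex $c_B$ of weight $jn$. The vertices $c_B$ form a clique. Each $c_B$ is adjacent to all $u_i$, and to the $p_i$ with $i\in B$.

This is a touching graph of the subdivided star with center $z$ and legs $zu_ip_i$: represent $c_B$ by $\{z\}\cup\{u_i:i\in B\}$. It is chordal, since we can eliminate first the $p_i$ and then the $u_i$ as simplicial vertices. Every induced $P_3$ contains some $c_B$, and each $c_B$ touches every edge. So the graph is $(P_3+P_2)$-free.

Identify $p_i$ with $i$. Let $\ell(S)$ be the largest $j\le d$ such that $\Gamma[S]$ has a matching with $2^{j-1}$ edges, and let $\ell(S)=0$ if there is none. Then
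\[
\val(S)=\max\{d|S|,\ n\,\ell(S)\}.
\]
An independent set of $\Gamma$ can be sold at price $d$ per vertex. This is the lower bound in~\eqref{eq:gap}.

For the upper bound, let $S$ and $\pi\ge0$ satisfy~\eqref{eq:marg}. If $\val(S)>n\,\ell(S)$, then $\ell(S)<d$. Deleting the vertices of a maximal matching from $\Gamma[S]$ shows that $|S|\le a(\Gamma)+2^d$. Thus $\pi(S)\le d|S|\le d\cdot a(\Gamma)+n$.

Otherwise $\val(S)=n\,\ell(S)$. If $\ell(S)\le1$, then $\pi(S)\le n$. If $\ell(S)\ge2$, halving a matching gives disjoint sets $S_1,S_2\subseteq S$ with $\val(S_i)\ge\val(S)-n$. By~\eqref{eq:marg}, $\pi(S)\le\pi(S\setminus S_1)+\pi(S\setminus S_2)\le2n$. \qed
\end{proof}

\begin{lemma}\label{lem:line}
\SVC{} is \NP-hard to approximate within any constant factor on line graphs of bipartite graphs.
\end{lemma}
\begin{proof}
We first build a bipartite graph. For each vertex $v$ of $\Gamma$, each \emph{level} $j\in\{1,\dots,d\}$, and each $t\in\{1,\dots,d^j\}$, create an \emph{item} $(v,j,t)$ and a \emph{slot} $[v,j,t]$ of weight $d^{-j}$. Join the item $(v,j,t)$ to its \emph{own} slot $[v,j,t]$, and to all slots $[v',i,\cdot\,]$ with $v'\in N_\Gamma(v)$ and $i<j$. Each of these edges has the weight of its slot. Finally, attach a pendant edge to every item.

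The instance is the line graph of this graph, and the pendant edges are priceable. Identify them with the items. Then $\val(S)$ is the maximum weight of a matching between the items in $S$ and the slots.

Let $U$ be independent in $\Gamma$, and let $S$ consist of all items $(v,\cdot,\cdot)$ with $v\in U$. The own slot of an item in $S$ has no other neighbor in $S$. So pricing each item at the weight of its own slot satisfies~\eqref{eq:marg}, and it earns $d|U|$.

For the upper bound, let $S$ and $\pi\ge0$ satisfy~\eqref{eq:marg}, and fix a maximum weight matching for $S$. By~\eqref{eq:marg}, the price of an item is at most the weight of the slot it is matched to, and it is zero if the item is unmatched. Call a slot of level $j$ \emph{contested} if it is adjacent to an item of $S$ that is unmatched or matched to a slot of level larger than $j$. If we remove the item matched to a contested slot of level $j$, the contesting item can take its place. So the removed item has price at most $d^{-j-1}$. The slots have total weight $dn$, and hence the items matched to contested slots earn at most $n$.

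Let $U_j$ be the set of vertices $v$ for which some slot $[v,j,\cdot\,]$ is matched and not contested. The remaining items earn at most $\sum_j|U_j|$. With $U'_j=U_j\cap\bigcup_{i<j}U_i$, we have $\sum_j|U_j|\le n+\sum_j|U'_j|$. It thus suffices to show that each $U'_j$ is independent in $\Gamma$.

Let $v\in U'_j$, and consider an item matched to a slot $[v,j,\cdot\,]$. If this is not its own slot, the item is adjacent to all slots $[v,i,\cdot\,]$ with $i<j$ and makes them contested. This contradicts $v\in U'_j$. So the item has the form $(v,j,\cdot)$. It then makes all slots $[v',i,\cdot\,]$ with $v'\in N_\Gamma(v)$ and $i<j$ contested. Hence no neighbor of $v$ lies in $U'_j$. \qed
\end{proof}

\begin{lemma}\label{lem:girth}
For every fixed $g$, \SVC{} is \NP-hard to approximate within any constant factor on graphs of girth larger than $g$.
\end{lemma}
\begin{proof}
Let $uv$ be an edge with $u\in F$. Replace it by a path $uxyv$ with new fixed-price vertices of weight $\omega(x)=\omega(y)=\omega(u)$. Every old independent set extends by $x$ or by $y$. Conversely, a new independent set becomes an old one if we drop $u$ (when it contains both $u$ and $v$) or drop at most one of $x,y$ (otherwise). Neither operation affects priceable vertices.

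So every value $\val(S)$ increases by exactly $\omega(u)$, and $\OPT$ is unchanged by~\eqref{eq:marg} and Lemma~\ref{lem:select}. The follower's problem reduces to that of the old graph. Doing this for all edges triples the girth. Apply a constant number of such rounds to the instances of Lemma~\ref{lem:star}. \qed
\end{proof}

\section{Proof of Theorems~\ref{thm:closed} and~\ref{thm:hfree}}

\begin{proof}[of Theorem~\ref{thm:closed}]
Recall that $\cG$ contains all touching graphs of its members. If it misses a split graph, then $\lambda$ is bounded on $\cG$ by Lemma~\ref{lem:param}, and Proposition~\ref{prop:exact} gives (i). If it misses a subdivided star, then $\mu$ is bounded on $\cG$. An algorithm for minimum weight vertex cover on $\cG$ then supplies the oracle in Proposition~\ref{prop:approx}. Together with Lemma~\ref{lem:split}, this gives (ii). Part (iii) follows from Lemma~\ref{lem:star}. \qed
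\end{proof}

The three cases exclude each other: $\lambda$ is unbounded on subdivided stars, so a class as in (iii) contains all split graphs.

\begin{proof}[of Theorem~\ref{thm:hfree}]
(i) Corollary~\ref{cor:classes} covers $(P_4+sP_1)$-free graphs. An $sP_2$-free graph has $|V|^{O(s)}$ maximal independent sets~\cite{BY}, and these can be listed with polynomial delay~\cite{TIAS}. In particular, MWIS is polynomial on such graphs. By Lemma~\ref{lem:select}, it suffices to compute $\rho(G_{P\setminus I})$ for every maximal independent set $I$.

(ii) The $P_5$-free graphs form a closed class that contains all split graphs. So Lemma~\ref{lem:split} gives the lower bound for every $s$. As $P_5$ is the subdivided star with two legs, $P_5$-free graphs have $\mu\le1$ by Lemma~\ref{lem:param}. Lokshtanov, Vatshelle, and Villanger~\cite{LVV} proved that MWIS is solvable in polynomial time on $P_5$-free graphs. Proposition~\ref{prop:approx} thus gives a $2$-approximation for $s=0$.

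For $s\ge1$, the graph $G-N[X]$ is $P_5$-free for every independent set $X$ of size $s$. Hence MWIS is polynomial on $G$ and its induced subgraphs. We compute $\rho(G_{P\setminus X})$ for all $X\subseteq P$ with $|X|<s$. For all $X\subseteq P$ with $|X|=s$, we withhold $X$ and run the $2$-approximation on $G-N[X]$. By Lemma~\ref{lem:select}, the best of these solutions earns at least $\OPT(G)/2$.

(iii) If $H$ contains a cycle, apply Lemma~\ref{lem:girth} with $g=|V(H)|$. If $H$ is a forest with a vertex of degree at least three, it contains an induced $K_{1,3}$. Then all line graphs are $H$-free, and Lemma~\ref{lem:line} applies. If $H$ contains an induced $P_3+P_2$, apply Lemma~\ref{lem:star}.

In the remaining case, $H$ is a disjoint union of paths with no induced $P_3+P_2$. Either all its paths have at most two vertices, or one has three, four, or five vertices and all others are single vertices. These graphs are covered by (i) and (ii). \qed
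\end{proof}

\paragraph{Time complexity.}
The exact algorithm for $\lambda(G)\le k$ takes $|V|^{O(k)}$ time, up to a factor polynomial in the input length. Algorithm~1 takes $|V|^{O(k^4)}$ time and oracle calls, up to the same kind of factor. Both use the ellipsoid method. On paths, the linear-time algorithms of~\cite{EKP,ST} remain faster.

\section{Conclusion and Outlook}

On closed classes, split graphs are the only obstruction to computing optimal prices. When the follower's problem is tractable, subdivided stars are the only obstruction to a constant ratio. On $H$-free graphs, assuming $\mathsf{P}\ne\mathsf{NP}$, the best ratio is always $1$, $2$, or unbounded.

Three questions remain. The first is whether the proviso in Theorem~\ref{thm:closed}(ii) always holds, that is, whether MWIS is polynomial whenever $\mu$ is bounded. The second is the best ratio for $\mu(G)\le k$ with $k\ge2$, which for a tractable follower lies between $2$ and $4k^3$. Finally, bipartite graphs do not form a closed class, and a classification of $H$-free bipartite graphs would complement our results.

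\end{document}
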